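\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\Tot}{Tot}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Fil}{Fil}
\DeclareMathOperator*{\colim}{colim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}{Question}

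\title{Approximation of maps by embeddings and a linear saving\\ in the minimum width of deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $m\le 2n$, deep neural networks of width $\min\{n+m,2n+1\}$ approximate every continuous map $[0,1]^n\to\R^m$ uniformly, and this width is known to be necessary in a number of cases. We prove that it is not even asymptotically sharp. If $2^e\le\min\{n-1,2n-m\}$, then Leaky-ReLU networks of width $2n+4-\frac1{72}\operatorname{dist}(n,2^e\Z)$ are universal, and at most two more neurons suffice for the other standard activation functions. The saving is linear in $n$ for all but an arbitrarily small proportion of the pairs with $n\le m\le 2n$, and for a positive proportion of the pairs with $m\le n$.

The result follows from a theorem on the approximation of maps by embeddings. Its proof rests on a vanishing theorem, in a linear range of dimensions, for the stable cohomotopy Euler classes of double point manifolds.
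\end{abstract}

\section{Introduction}\label{sec:intro}

A deep neural network (DNN) of width $q$ can imitate any diffeomorphism of $\R^q$, so questions about narrow networks become questions about embeddings. We study the following two.

\begin{question}\label{q:w}
Let $m\le 2n$. What is the least $q=w(n,m)$ such that every continuous map $f:[0,1]^n\to\R^m$ is a uniform limit of projections of smooth embeddings $[0,1]^n\to\R^q$?
\end{question}

\begin{question}\label{q:sharp}
The graph of $f$ gives $w(n,m)\le n+m$, and general position gives $w(n,m)\le 2n+1$. Is the smaller of these bounds sharp, at least up to an error $o(n)$?
\end{question}

For classification, the corresponding problem is treated by Yang, Zhou and Zhou \cite{relocation}. They show that one extra dimension, and hence width $n+1$, makes any finite family of disjoint compact sets in $\R^n$ linearly separable. Approximating a vector-valued map is harder, because the self-intersections of the map must be removed without moving it far. Hwang \cite{hwang} proved that $w(n,m)$ is exactly the minimum width of universal Leaky-ReLU networks.

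The bound $\min\{n+m,2n+1\}$ is attained when $m=1$ and when $m=2n$. Chu and Weinkove \cite{chu} recently proved that it is also attained when $m\le n$ and $n\in\{2,3,4,7,8\}$. They expect the formula $n+m$ to fail for some $m\le n$, and leave the existence of such a pair open.

Our aim is to answer Question \ref{q:sharp} in the negative. Write $\|n\|_e$ for the distance from $n$ to the nearest multiple of $2^e$. The main result is that
\begin{equation}\label{eq:main}
w(n,m)\le 2n+4-\frac{\|n\|_e}{72}\qquad\text{whenever } 2^e\le\min\{n-1,\,2n-m\}.
\end{equation}
For instance, $w(n,n)\le(2-\frac1{216})n+4$ when $n$ is three times a power of two. For a typical pair with $n\le m\le 2n$ the saving has order $n$, which is the largest possible order since $w(n,m)\ge m$. The constant $72$ is not optimized, and we do not determine the exact value asked for in Question \ref{q:w}.

The closest topological result we know is due to Akhmet'ev: for each $k$ there is an $n$ such that all maps $S^n\to S^n\subset\R^{2n-k}$ are approximable by embeddings (see \cite{akhmetev} and \cite[Section 1]{melikhov}). In general, the obstruction to such an approximation is an Euler class in the stable cohomotopy of a double point manifold. Its image in mod $2$ cohomology can be controlled by relations of Wu type, as in \cite{brownpeterson}. To save $t$ dimensions, however, one must also control higher obstructions with coefficients in the first $t$ stable homotopy groups of spheres. We do this by constructing a ring spectrum in which the cohomological calculation can be repeated with integer coefficients.

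Section \ref{sec:prelim} fixes notation for stable homotopy theory and for networks. Section \ref{sec:top} proves the vanishing theorem for Euler classes and deduces the approximation by embeddings. Section \ref{sec:dnn} applies it to the width of DNNs and gives examples.

\section{Preliminaries and Notation}\label{sec:prelim}

We work in the $\infty$-category of spectra \cite{lurie}. The sphere spectrum is $\Sph$, and $H$ is the mod $2$ Eilenberg--Mac Lane spectrum. Rings are associative ($E_1$), commutative rings are $E_\infty$, and $\otimes_R$ is the smash product over $R$.

\subsection{Basic concepts of Stable Homotopy Theory}

\begin{definition}[Spectra with a group action]
Let $V=\langle\tau,\gamma\rangle\cong(\Z/2)^2$. A \textbf{$V$-spectrum} is a functor from $BV$ to spectra, and a \textbf{$\tau$-spectrum} is defined likewise. Equivalences are thus detected on underlying spectra. A spectrum with no specified action has the trivial action.

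Let $\lambda$, $\mu$ and $\nu=\lambda\otimes\mu$ be the real sign representations of $V$ with kernels $\langle\gamma\rangle$, $\langle\tau\rangle$ and $\langle\tau\gamma\rangle$. For $\chi\in\{\lambda,\mu,\nu\}$, the \textbf{Euler class} $a_\chi$ is the inclusion $S^0\to S^\chi$, and $S(k\chi)$ is the unit sphere of $k\chi$. We call a $V$-spectrum \textbf{induced} if it has the form $E\wedge(V/\langle\tau\rangle)_+$.
\end{definition}

Euler classes are central in rings of homotopy classes graded by representations, and $a_\mu$ is null on induced spectra. Homotopy orbits and fixed points are written $E_{h\tau}$ and $E^{h\tau}$. The Tate constructions are
\[
E^{t\tau}=\colim_k\,(S^{k\lambda}\wedge E)^{h\tau},\qquad E^{t\gamma}=\colim_k\,(S^{k\mu}\wedge E)^{h\gamma}.
\]
If $\widetilde D$ is a free $\tau$-space with quotient $D$, then $D^{r\lambda}=(S^{r\lambda}\wedge\widetilde D_+)_{h\tau}$ is the Thom spectrum of $r$ times the associated line bundle.

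\begin{definition}[Norm and Tate diagonal]
The \textbf{norm} of a $\tau$-spectrum $E$ is the $V$-spectrum $NE=E\wedge E$, where $\tau$ acts diagonally and $\gamma$ exchanges the factors. Thus $NS^1=S^{1+\mu}$, $NS^\lambda=S^{\lambda+\nu}$ and $Na_\lambda=a_\lambda a_\nu$. The \textbf{Tate diagonal} \cite[Section III.1]{ns} is a natural map $\Delta:E\to(NE)^{t\gamma}$ with the following properties.
\begin{itemize}
\item It sends $\theta\in\pi_iE$ to $a_\mu^iN\theta$.
\item On the suspension spectrum of a pointed space $B$, it is induced by the diagonal $\delta_B:B\to B\wedge B$, naturally in $B$.
\end{itemize}
\end{definition}

\begin{definition}[Filtered spectra]
A \textbf{filtered spectrum} is a sequence $\cdots\to E_2\to E_1\to E_0$, extended constantly to negative indices. Its graded piece of \textbf{weight} $i$ is $\gr^iE=E_i/E_{i+1}$. An unfiltered spectrum is placed in weight $0$. Smash products are formed by Day convolution, so that $E\mapsto E_0$ and $E\mapsto\gr E$ are symmetric monoidal. A tower $\cdots\to E^{(1)}\to E^{(0)}$ of filtered spectra has a \textbf{total filtration} $F_i=\colim_{s+j\ge i}E^{(s)}_j$, for which
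\[
F_0=E^{(0)}_0,\qquad \gr^iF=\bigoplus_{s+j=i}\gr^j\bigl(E^{(s)}/E^{(s+1)}\bigr).
\]
\end{definition}

\subsection{Neural Network Architectures}

\begin{definition}[Width and minimum width]
A DNN with activation function $\sigma:\R\to\R$ is a map $T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_1$, where the $T_i$ are affine and $\sigma$ acts on each coordinate. Its \textbf{width} is the largest dimension of a hidden layer. The \textbf{minimum width} $w_\sigma(n,m)$ is the least $q$ such that DNNs of width at most $q$ are dense in $C([0,1]^n,\R^m)$ for the uniform norm.
\end{definition}

\begin{definition}[Admissible activation functions]
We call $\sigma$ \textbf{admissible} if it is continuous, is not a polynomial, and is $C^1$ near some point where its derivative is nonzero. Examples are ReLU, Leaky-ReLU, ELU, SELU, GELU and $\tanh$. Put $\alpha(\sigma)=0$ for Leaky-ReLU, $\alpha(\sigma)=1$ for ReLU, and $\alpha(\sigma)=2$ otherwise.
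\end{definition}

\section{Vanishing of Euler Classes and Approximation by Embeddings}\label{sec:top}

The plan is as follows. If an Euler class does not vanish, we detect it by a nonzero element $\omega$ of an abelian $2$-group. The diagonal map of the manifold then forces a power series $\omega\, y^L(1+y)^{L-n-1}$ to agree to high order with a polynomial of small degree. An odd binomial coefficient gives a contradiction.

The first lemma detects a homotopy class in a spectrum with a short and simple filtration. It uses the standard filtered form of the Adams spectral sequence; compare \cite{gikr}.

\begin{lemma}\label{lem:test}
There is a filtered commutative ring $\cA$, with $\gr\cA$ concentrated in even weights, and an augmentation $\cA\to H$ that is an equivalence on $\gr^0$, such that the following holds. Let $Z$ be a connective finite spectrum, let $\beta\in\pi_tZ$ be not divisible by $2^{t+1}$, and put $L=3t+3$. Then there are a filtered $\cA$-module $\cY$ and a map $Z\to\cY_0$ such that
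\begin{enumerate}
\item the image of $\beta$ is nonzero;
\item $\cY_i=0$ for $i>4L$;
\item $\gr\cY\simeq H\wedge P$, where $P$ is a finite wedge of spheres of dimension at most $L$ placed in even weights, and $\gr\cA$ acts through the augmentation.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sph=\Sph_0\leftarrow\Sph_1\leftarrow\cdots$ be the minimal $2$-local Adams tower. Over the Steenrod algebra, $\Ext^{s,s+i}(\F,\F)=0$ for $0<i<2s-3$ \cite{adams}. Hence, for $s\ge t+3$, we have $\pi_0\Sph_s=\Z_{(2)}$ and $\pi_i\Sph_s=0$ for $0<i\le t$. For these $s$ we get $\pi_t(\Sph_s\wedge Z)=H_t(Z;\Z_{(2)})$, and the transition maps are multiplication by $2$. A class of Adams filtration at least $2t+4$ is therefore divisible by $2^{t+1}$. So $\beta$ has Adams filtration at most $2t+3$.

Write $E\langle j\rangle$ for the $j$-connective cover of $E$, and set
\[
\cZ_j=\Tot\bigl((H^{\wedge\bullet+1}\wedge Z)\langle j\rangle\bigr).
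\]
This construction is lax symmetric monoidal. For $Z=\Sph$ it gives a filtered commutative ring $\cA$ with $\gr^0\cA=H$, augmented by the projection to cosimplicial degree $0$. In general it gives an $\cA$-module, and $\cZ_0$ is the $2$-completion of $Z$. The group $\pi_i\gr^j\cZ=\Ext^{j-i,j}(H^*Z,\F)$ is finite and vanishes unless $0\le i\le j$. The $s$th partial totalization of $\cZ_j$ is $(j-s)$-connective, so the image of $\pi_t\cZ_j$ in $\pi_t\cZ_0$ has Adams filtration at least $j-t$. Thus $\beta$ is nonzero in $\cZ_0/\cZ_{L+1}$.

Define $\cA$-modules $\cZ^{(s)}$ by $\cZ^{(s)}_j=\cZ_{\max\{j,s\}}$. Let $\cY$ be the total filtration of the finite tower $s\mapsto\cZ^{(s)}/\cZ^{(L+1)}$, $0\le s\le L+1$. Then $\cY_0=\cZ_0/\cZ_{L+1}$. The $\gr\cA$-module $\gr\cY$ is the direct sum over $s\le L$ of the modules $\gr^s\cZ$, placed in weight $2s$. A module concentrated in one weight is restricted from $\gr^0\cA=H$, and every $H$-module is a sum of suspensions of $H$. Finally, double all weights in $\cA$ and $\cY$. This operation is symmetric monoidal, and it gives the stated properties.
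\end{proof}

In mod $2$ cohomology, the Euler class of $\nu$ is the sum of those of $\lambda$ and $\mu$. We next build a small ring in which this identity holds. The last assertion of the lemma will make our estimates linear. The use of descent along $NH\to H$, together with B\"okstedt's theorem, follows Hahn and Wilson \cite{hahnwilson}.

\begin{lemma}\label{lem:W}
There are a ring $V$-spectrum $W$, a ring map $W\to H$, and units $u:S^\lambda\to S^\mu\wedge W$ and $u':S^\nu\to S^\mu\wedge W$ such that
\begin{equation}\label{eq:add}
u'a_\nu=ua_\lambda+a_\mu .
\end{equation}
Moreover, let $R=W\wedge NH$, and let $J$ be the fibre of the ring map $R\to H$. Then $H\otimes_RJ$ is induced as a right $R$-module.
\end{lemma}

\begin{proof}
The projective plane $\mathbb P$ of the representation $1\oplus\lambda\oplus\mu$ has three fixed points $p_0,p_1,p_2$. The lines $p_0p_1$, $p_0p_2$ and $p_1p_2$ are copies of $S^\lambda$, $S^\mu$ and $S^\nu$. Let $\overline{\mathbb P}$ be the fibre of $\Sigma^\infty_+\mathbb P\to\Sph$. With suitable signs, the lines give maps from $S^\lambda$, $S^\mu$, $S^\nu$ to $\overline{\mathbb P}$ whose composites with the Euler classes are $p_1-p_0$, $p_0-p_2$ and $p_1-p_2$.

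Put $W_1=S^{-\mu}\wedge\overline{\mathbb P}$. The second line gives a map $\Sph\to W_1$ with cofibre $S^{\lambda+\nu-\mu}$. Let $W$ be the free ring on $W_1$ having this map as its unit. The other two lines give $u$ and $u'$, and \eqref{eq:add} follows. The underlying spectrum of $W_1$ is the Moore spectrum $\Sph/2$, and each line generates its $\pi_0$. Hence $u$ and $u'$ have underlying class $1$ and are units. The obstruction to extending the unit $\Sph\to H$ over $W_1$ lies in $H^0(BV;\F)$. It is detected on underlying spectra, where it is $2=0$. This gives $W\to H$. The underlying ring of $H\wedge W$ is the free $H$-algebra on one class of degree $1$, so $R$ is connective and $\pi_0R=\F$.

Let $\cH=H\otimes_{NH}H$. This is a commutative ring $V$-spectrum whose underlying ring is $\mathrm{THH}(\F)$. By B\"okstedt's theorem \cite{krause}, its underlying homotopy ring is $\F[b]$ with $|b|=2$. Since $W$ is free, there is a cofibre sequence of bimodules $W\wedge(W_1/\Sph)\wedge W\to W\wedge W\to W$. It yields a cofibre sequence
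\[
\cH\wedge(W_1/\Sph)\longrightarrow\cH\longrightarrow H\otimes_RH .
\]
The first map is multiplication by the difference of the two maps $W_1\to H\rightrightarrows\cH$ under $\Sph$. The Thom isomorphism identifies $\cH\wedge(W_1/\Sph)$ with $\Sigma\cH$. Thus $H\otimes_RH\simeq\cH/\zeta$ for a class $\zeta\in\pi_1\cH^{hV}$.

After restriction to $\langle\tau\rangle$, the two ring maps $H\to\cH$ are homotopic, since both are restrictions of $H\wedge H\to\cH$ to the first factor. So $\zeta$ restricts to zero. Hence $\zeta=zb'$ with $b'\in\pi_2\cH^{hV}$, where $z$ is the cohomological Euler class of $\mu$.

We claim that the underlying class of $b'$ is $b$. If it were zero, the restriction of $\zeta$ to $\langle\gamma\rangle$ would be divisible by $a_\mu^2$, and so null over the circle $S(2\mu)/\gamma$. Then $\gamma$ would act on $\pi_*(\cH/\zeta)$ as it does on $\pi_*(\cH\vee\Sigma^2\cH)$, that is, trivially. On the other hand,
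\[
\pi_2(H\otimes_RH)\cong\pi_1(H\otimes_RJ)\cong\pi_1R=\pi_1(W\wedge H\wedge H)
\]
equivariantly. The generator of $\pi_1(W\wedge H)=\F$ has two images in the last group, which $\gamma$ exchanges. They are distinct because $Sq^1$ is nonzero on $H^0(W)$. This proves the claim.

The factorization $\zeta=zb'$ now gives a cofibre sequence of $\cH$-modules
\[
\Sigma^2\cH/z\longrightarrow\cH/\zeta\longrightarrow\cH/b'\simeq H .
\]
So $\Sigma^2\cH/z$ is the $1$-connective cover of $H\otimes_RH$, which is the fibre of the multiplication $H\otimes_RH\to H$. The multiplication is a retraction of $H\otimes_RR\to H\otimes_RH$. Hence this fibre is equivalent to $\Sigma H\otimes_RJ$ as a right $R$-module. Finally, $\cH/z$ is a suspension of $\cH\wedge(V/\langle\tau\rangle)_+$.
\end{proof}

For a left $W$-module $M$ and $k\in\Z$, put
\[
h^k_*(M)=\pi_*(S^{k\mu}\wedge M)^{hV}.
\]
The classes $z=a_\mu$ and $x=ua_\lambda$ give commuting operators $h^k_*\to h^{k+1}_*$. Let
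\[
h^\infty_*(M)=\colim_k h^k_*(M)=\pi_*(M^{h\tau})^{t\gamma},
\]
the colimit being taken along $z$. This is a $\Z[y]$-module, where $y=x/z$. We write $v=y(1+y)$.

Norms give explicit elements of these groups. Let $Z$ be a spectrum, and let $j=2\ell+\kappa$ with $\ell\in\Z$ and $\kappa\in\{0,1\}$. Put $G^j_*(Z)=\pi_*(S^{\ell\lambda}\wedge Z)^{h\tau}$, and for $\theta\in G^j_0(Z)$ define
\[
\psi_j(\theta)=x^\kappa(uu')^\ell N\theta\in h^j_0(W\wedge NZ).
\]
Let $\phi_j(\theta)$ be its image in $h^\infty_0$. The map $\phi_j$ is induced by a natural map of spectra, namely
\[
(S^{\ell\lambda}\wedge Z)^{h\tau}\xrightarrow{\ \Delta\ }\bigl(N((S^{\ell\lambda}\wedge Z)^{h\tau})\bigr)^{t\gamma}\longrightarrow\bigl((S^{\ell\lambda+\ell\nu}\wedge NZ)^{h\tau}\bigr)^{t\gamma}
\]
followed by $x^\kappa(uu')^\ell$. So $\phi_j$ is additive and is defined in all degrees. From \eqref{eq:add} and $Na_\lambda=a_\lambda a_\nu$ we obtain
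\begin{equation}\label{eq:rel}
y\,\phi_{2\ell}(\theta)=\phi_{2\ell+1}(\theta),\qquad v\,\phi_{2\ell}(\theta)=\phi_{2\ell+2}(a_\lambda\theta).
\end{equation}
In ordinary cohomology, these elements form a basis adapted to the index $k$.

\begin{lemma}\label{lem:layer}
Let $P$ be a finite wedge of spheres of dimension at most $p$.
\begin{enumerate}
\item The maps $\phi_j$, followed by $R\to H$, give an isomorphism $\bigoplus_{j\in\Z}G^j_*(H\wedge P)\cong h^\infty_*(H\wedge NP)$.
\item The image of $h^k_0(H\wedge NP)$ in $h^\infty_0$ corresponds to the summands with $j\le k$, and the kernel of $h^k_0\to h^\infty_0$ is killed by $z$.
\item If $k+2p<-1$, then $h^k_{-1}(H\wedge NP)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The spectrum $NP$ is the wedge of the norms of the spheres and of induced cross terms. On the cross terms $z$ is zero. So for (1) and (2) we may take $P=S^r$. Then
\[
h^k_i(H\wedge NP)=H^{k+2r-i}(BV;\F),\qquad H^*(BV;\F)=\F[x,z].
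\]
Hence $h^\infty_i=\F[y]$, and $h^k_i$ is the subspace of polynomials of degree at most $k+2r-i$. The group $G^{2\ell+\kappa}_i(\Sigma^rH)$ is zero if $\ell+r-i<0$, and otherwise is $\F$, generated by $x^{\ell+r-i}$. The norm of this generator maps to $(x(x+z))^{\ell+r-i}$, so $\phi_{2\ell+\kappa}$ sends the generator to $y^\kappa v^{\ell+r-i}$. These polynomials have degree $j+2r-2i$, and each nonnegative degree occurs once. This proves (1) and (2). For (3), the spectrum $S^{k\mu}\wedge H\wedge NP$ has no homotopy above degree $k+2p$, and so neither do its homotopy fixed points.
\end{proof}

The next lemma is the central estimate. It extends the degree bound of Lemma \ref{lem:layer} to the spectra of Lemma \ref{lem:test}, with a loss that is only linear in the length of the filtration.

\begin{lemma}\label{lem:degree}
Let $Q\ge1$, and let $\cY$ be a filtered $\cA$-module with $\cY_i=0$ for $i>Q$. Suppose that $\gr\cY\simeq H\wedge P$ as in Lemma \ref{lem:test}(3), with spheres of dimension at most $p$. Put $Y=\cY_0$ and $G=\pi_0Y^{t\tau}$. Then there are a map of $W$-modules $W\wedge NY\to M$ and a $\Z[y]$-linear map
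\[
\rho:h^\infty_0(M)\longrightarrow v^{-p}G[y]\subset G\otimes\Z[y,v^{-1}]
\]
such that
\begin{enumerate}
\item $\rho(\phi_{2\ell}(\theta))=\theta v^\ell$ for $\theta\in G^{2\ell}_0(Y)$;
\item for $\xi\in h^k_0(M)$, the polynomial $v^p\rho(\xi)$ has degree at most $k+2p+2Q$;
\item if $k+4Q+2+2p<0$, then $z^{4Q+2}$ sends $h^k_{-1}(W\wedge NY)$ to zero in $h^{k+4Q+2}_{-1}(M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a filtration.} Let $\cR=W\wedge N\cA$, and let $\cI$ be the fibre of the filtered ring map $\cR\to H$. Let $F$ be the total filtration of the Adams tower
\[
s\longmapsto\cI^{\otimes_{\cR}s}\otimes_{\cR}(W\wedge N\cY).
\]
It is a filtered $W$-module with $F_0=W\wedge NY$, and it receives a filtered map from $W\wedge N\cY$. Applying $h^k_*$, for $k\in\Z\cup\{\infty\}$, gives a spectral sequence with $E_1^i(k)=h^k_*(\gr^iF)$ and $d_r:E_r^i\to E_r^{i+r}$. The term $E_1^i$ is a finite sum, indexed by the Adams degree $s$ and the weight $i-s$. All weights are even, so $d_1$ preserves the weight. It is therefore the first differential of the $H$-based Adams resolution of the graded module
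\[
\gr(W\wedge N\cY)=R\wedge NP\quad\text{over}\quad R'=\gr\cR=W\wedge NA,\qquad A=\gr\cA .
\]
Here $R'$ acts through its augmentation to $R$.

\emph{Step 2: the $E_2$ term.} The inclusion of the weight zero part is a section $H\to A$ of the augmentation, as commutative rings. So the two $H$-algebra structures on $H\otimes_AH$ agree, and as a bimodule $H\otimes_AH\simeq H\wedge P'$ for a graded wedge of spheres $P'$. Consequently
\[
H\otimes_{R'}R\simeq H\otimes_{NH}N(H\otimes_AH)\simeq H\wedge NP'
\]
as $(H,R)$-bimodules. Thus a map of $R$-modules that is killed by $H\otimes_R-$ is also killed by $H\otimes_{R'}-$. This applies to the transition maps of the tower $J^{\otimes_Rs}\wedge NP$, whose layers are $H$-modules. So this tower is also an $H$-based Adams resolution of $R\wedge NP$ over $R'$.

Any two such resolutions have chain homotopy equivalent complexes of layers. Hence $E_2(k)$ is the cohomology, weight by weight, of
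\[
h^k_*(H\wedge NP)\to h^k_{*-1}\bigl((H\otimes_RJ)\wedge NP\bigr)\to h^k_{*-2}\bigl((H\otimes_RJ\otimes_RJ)\wedge NP\bigr)\to\cdots .
\]
By Lemma \ref{lem:W}, $z$ is zero on every term but the first. So $z$ kills the part of $E_2(k)$ with $s>0$. The part with $s=0$ is a subgroup of $h^k_*(H\wedge NP)$, and $E_2(\infty)=h^\infty_*(H\wedge NP)$. Lemma \ref{lem:layer} now gives:
\begin{itemize}
\item[(a)] in degree $0$, the kernel of $E_2(k)\to E_2(\infty)$ is killed by $z$;
\item[(b)] in degree $-1$, all of $E_2(k)$ is killed by $z$ if $k+2p<-1$.
\end{itemize}

Put $M=F_0/F_{4Q+2}$. If a class on $F_i$ represents zero in $E_2^i$, then its image on $F_0$ comes from $F_{i+1}$. In the range of (b), multiplication by $z$ therefore raises the filtration of $h^k_{-1}(F_0)$ by one. Using this $4Q+2$ times proves (3).

\emph{Step 3: the map $\rho$.} There are natural equivariant maps $N(\cY_{\lceil i/2\rceil})\to(N\cY)_i$; compare the filtered Tate diagonal of \cite[Appendix A]{ammn}. Together with the $\phi_j$, they give a map of filtered spectra
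\begin{equation}\label{eq:compare}
\bigoplus_{j\in\Z}\bigl(S^{\lfloor j/2\rfloor\lambda}\wedge\cY_{\lceil i/2\rceil}\bigr)^{h\tau}\longrightarrow(F_i^{h\tau})^{t\gamma}.
\end{equation}
The spectral sequence of the source is a direct sum over $j$. It is concentrated in even filtrations $i\le 2Q$, so $E_1=E_2$ there. On $E_2$, the map \eqref{eq:compare} is the isomorphism of Lemma \ref{lem:layer}(1). It is therefore an isomorphism on all later pages. In particular, $d_r=0$ in $E_r(\infty)$ for $r>2Q$.

Let $\Fil^ih^k_0(M)$ be the image of $h^k_0(F_i/F_{4Q+2})$. For $i\le2Q$, a class of $E_1^i(\infty)$ lifts to $F_i/F_{4Q+2}$ exactly when it survives $d_r$ for all $r<4Q+2-i$, that is, when it is a permanent cycle. Thus $\Fil^i/\Fil^{i+1}=E^i_\infty(\infty)$ for $k=\infty$ and $i\le 2Q$. The source of \eqref{eq:compare} has a finite filtration with the same graded pieces. Hence
\[
\sum_j\phi_j:\ \bigoplus_{j\in\Z}G^j_0(Y)\xrightarrow{\ \cong\ }h^\infty_0(M)/\Fil^{2Q+1}.
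\]
Define $\rho$ to be zero on $\Fil^{2Q+1}$ and to send $\phi_{2\ell+\kappa}(\theta)$ to $\theta y^\kappa v^\ell$. The filtration is stable under $y$, so \eqref{eq:rel} shows that $\rho$ is $\Z[y]$-linear. Since $Y$ has no homotopy above degree $p$, we have $G_0^{2\ell+\kappa}(Y)=0$ for $\ell<-p$. So $\rho$ takes values in $v^{-p}G[y]$, and (1) holds.

\emph{Step 4: the degree bound.} Let $i\le 2Q$ and $\xi\in\Fil^ih^k_0(M)$. Lift $\xi$ to $F_i/F_{4Q+2}$ and consider its class in $E_2^i(k)$. By Lemma \ref{lem:layer}(2), the image of this class in $E_2^i(\infty)$ is a finite sum $\sum_{j\le k}\phi_j(\bar\theta_j)$ with $\bar\theta_j\in G^j_0(\gr^{i/2}\cY)$. (For odd $i$ the sum is empty.)

By Step 3 this image is a permanent cycle. The spectral sequence splits over $j$, so each $\bar\theta_j$ is a permanent cycle. As the filtration of $\cY$ is finite, $\bar\theta_j$ lifts to some $\theta_j\in G^j_0(\cY_{i/2})$. The element
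\[
\xi'=\xi-\sum_{j\le k}z^{k-j}\psi_j(\theta_j)
\]
lies in $\Fil^ih^k_0(M)$, and it has a representative in $E_2^i(k)$ that vanishes in $E_2^i(\infty)$. By (a), $z\xi'\in\Fil^{i+1}h^{k+1}_0(M)$.

Now start from any $\xi\in h^k_0(M)$, and apply this step for $i=0,1,\dots,2Q$. Modulo $\Fil^{2Q+1}$, the image of $\xi$ in $h^\infty_0(M)$ becomes a sum of terms $\phi_j(\theta)$ with $j\le k+2Q$. Each polynomial $v^p\rho(\phi_j(\theta))$ has degree at most $j+2p$. This proves (2).
\end{proof}

We can now prove the vanishing theorem. It holds for an arbitrary finite complex, and the essential input is that a space has a diagonal map.

\begin{theorem}\label{thm:euler}
Let $\widetilde D$ be a finite free $\tau$-CW complex with quotient $D$. Let $n,d,e,t\ge0$ be integers with
\[
2^e\le d\qquad\text{and}\qquad 72t+76\le\|n\|_e .
\]
Then the map $a_\lambda^{d-t+1}:\pi_n\bigl(D^{(n-d)\lambda}\bigr)\to\pi_n\bigl(D^{(n-t+1)\lambda}\bigr)$ is zero.
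\end{theorem}

\begin{proof}
Put $r=n-t$, $\ell=t+1$, $L=3t+3$ and $X=\Sigma^\infty_+\widetilde D$. The hypotheses give
\begin{equation}\label{eq:size}
\|n\|_e\ge24L+4,\qquad d\ge2^e\ge 2\|n\|_e\ge48L+8 .
\end{equation}
Let $\beta_0\in\pi_nD^{(n-d)\lambda}$ and $\beta=a_\lambda^{d-t}\beta_0\in\pi_nD^{r\lambda}$. Suppose, for a contradiction, that $a_\lambda\beta\ne0$.

\emph{Step 1: a test spectrum.} Let $\epsilon$ be the self-map of the $\tau$-spectrum $\Sph$ given by $2$ minus the composite of the transfer $\Sph\to\langle\tau\rangle_+$ and the projection. Then $a_\lambda\epsilon=2a_\lambda$. The underlying map of $\epsilon$ is null, so $\epsilon$ is divisible by $a_\lambda$. Since $D^{(n+1)\lambda}$ is $n$-connected, $a_\lambda^{t+1}$ kills $\pi_nD^{r\lambda}$. Therefore $2^{t+1}a_\lambda=a_\lambda\epsilon^{t+1}$ also kills it, and $\beta$ is not divisible by $2^{t+1}$.

Apply Lemma \ref{lem:test} to $Z=\Sigma^{-r}D^{r\lambda}$, and desuspend the resulting module $\ell$ times. We obtain $\cY$ as in Lemma \ref{lem:degree}, with $Q=4L$ and $p=L-\ell$, and a map $D^{r\lambda}\to S^{n+1}\wedge Y$ that does not kill $\beta$. Let
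\[
g:S^{r\lambda}\wedge X\longrightarrow S^{n+1}\wedge Y
\]
be the adjoint map of $\tau$-spectra. The spectrum $Y$ is a finite extension of $H$-modules, so $G=\pi_0Y^{t\tau}$ is a $2$-group.

\emph{Step 2: a nonzero element of $G$.} Put $B=S((d+1)\lambda)_+$. For an equivariant spectrum $E$, let $E^B$ be the function spectrum. There are a cofibre sequence and an equivalence
\[
S^{-(d+1)\lambda}\wedge E\to E\to E^B,\qquad \Sigma B\wedge E\simeq(S^{(d+1)\lambda}\wedge E)^B .
\]
As $D^{(n+1)\lambda}$ is $n$-connected, $\beta_0$ lifts to $\pi_n(S^{(n-d)\lambda}\wedge B\wedge X)_{h\tau}$. The complex $B$ is finite and free, so these homotopy orbits agree with the homotopy fixed points. The lift is thus a map of $\tau$-spectra
\[
f:B\wedge S^{n+1}\longrightarrow S^{(n+1)\lambda}\wedge X .
\]
The composite $gf$ is a map $B\to S^{\ell\lambda}\wedge Y$. It is the restriction of some $\omega:\Sph\to S^{\ell\lambda}\wedge Y$, because the obstruction group $\pi_{-1}(S^{(\ell-d-1)\lambda}\wedge Y)^{h\tau}$ vanishes: the spectrum in it has no homotopy above degree $L-d-1<-1$.

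By construction, the boundary map $G\to\pi_{-1}(S^{(t-d)\lambda}\wedge Y)_{h\tau}$ sends $\omega$ to $g_*\beta_0$, up to sign. Multiply by $a_\lambda^{d-t}$ and apply the projection $Y_{h\tau}\to Y$. The result is the image of $\beta$, which is nonzero. Hence $\omega\ne0$ in $G$.

\emph{Step 3: the diagonal.} The source and target of $f$ are suspension spectra of $\tau$-spaces. By naturality of the Tate diagonal, $Nf\circ\delta=\delta\circ f$ after inverting $a_\mu$, where $\delta$ denotes the diagonals of these spaces. Since $B$ is finite and free, this holds after multiplication by a finite power of $a_\mu$. The diagonals of $S^{n+1}$ and $S^{(n+1)\lambda}$ are $a_\mu^{n+1}$ and $a_\nu^{n+1}$. Also, $N(gf)\circ\delta_B$ is the restriction of $N\omega$ to $B$. Composing with $Ng$, we find that the map of $V$-spectra
\[
\xi_0=Ng\circ\delta_{\widetilde D_+}\circ f:\ B\longrightarrow S^{\ell(\lambda+\nu)+(n+1)(\mu-\nu)}\wedge NY
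\]
satisfies $a_\nu^{n+1}\xi_0=a_\mu^{n+1}N\omega|_B$ up to $a_\mu$-power torsion. Put
\[
\xi=(u')^{-(n+1)}(uu')^\ell\,\xi_0\in h^{2\ell}_0\bigl((W\wedge NY)^B\bigr).
\]
By \eqref{eq:add} and the centrality of Euler classes,
\begin{equation}\label{eq:diag}
(1+y)^{n+1}\xi=\phi_{2\ell}(\omega)|_B\quad\text{in } h^\infty_0\bigl((W\wedge NY)^B\bigr).
\end{equation}

\emph{Step 4: a polynomial identity.} Take $M$ and $\rho$ from Lemma \ref{lem:degree}. Since $u$ is a unit, every $W$-module $E$ has a natural exact sequence, compatible with $z$,
\[
h^{k-d-1}_0(E)\xrightarrow{\ x^{d+1}\ }h^k_0(E)\longrightarrow h^k_0(E^B)\xrightarrow{\ \partial\ }h^{k-d-1}_{-1}(E).
\]
By \eqref{eq:size}, $(2\ell-d-1)+4Q+2+2p=18L+1-d<0$. So Lemma \ref{lem:degree}(3) shows that $z^{4Q+2}\partial\xi$ vanishes on $M$. Thus the image of $z^{4Q+2}\xi$ on $M^B$ is the restriction of some $\tilde\xi\in h^{2\ell+4Q+2}_0(M)$. By Lemma \ref{lem:degree}(2), the polynomial $\Pi=v^p\rho(\tilde\xi)\in G[y]$ satisfies
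\begin{equation}\label{eq:deg}
\deg\Pi\le2\ell+2p+6Q+2=26L+2 .
\end{equation}
By \eqref{eq:diag} and exactness, $(1+y)^{n+1}\tilde\xi-\phi_{2\ell}(\omega)$ is divisible by $y^{d+1}$ in $h^\infty_0(M)$. Applying $v^p\rho$ gives $(1+y)^{n+1}\Pi\equiv\omega v^L$ modulo $y^{d+1}$. Equivalently,
\begin{equation}\label{eq:series}
\Pi\equiv\omega\,y^L(1+y)^{L-n-1}\pmod{y^{d+1}}.
\end{equation}

\emph{Step 5: an odd coefficient.} Let $n_0$ be the remainder of $n$ modulo $2^e$, and put $i=2^e-n_0+L-1$. Both $n_0$ and $2^e-n_0$ are at least $24L+4$. Hence
\[
26L+2<L+i<2^e\le d .
\]
Since $L-n-1\equiv i\pmod{2^e}$, we have $(1+y)^{L-n-1}\equiv(1+y)^i$ modulo $(2,y^{2^e})$. So the coefficient of $y^i$ in $(1+y)^{L-n-1}$ is odd. By \eqref{eq:series}, the coefficient of $y^{L+i}$ in $\Pi$ is an odd multiple of $\omega$. It is nonzero because $G$ is a $2$-group. This contradicts \eqref{eq:deg}.
\end{proof}

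To pass from Euler classes to embeddings, we use three known results.
\begin{itemize}
\item[(E1)] Consider a real vector bundle of rank $q$ over a finite CW pair of dimension at most $2q-3$. A nowhere zero section on the subcomplex extends to a nowhere zero section if its relative stable cohomotopy Euler class vanishes \cite[Part II, Section 4]{crabbjames}.
\item[(E2)] Let $2q\ge3(n+1)$, and let $g:S^n\to\R^q$ be continuous. Suppose that $g\times g$ is a uniform limit of isovariant maps, that is, maps that commute with the exchange of factors and send only diagonal points to the diagonal. Then $g$ is a uniform limit of embeddings. This is \cite[Criterion 1.7(a)]{melikhov}, which extends \cite{repovs}.
\item[(E3)] If $2q\ge3(n+1)$, every topological embedding $S^n\to\R^q$ is a uniform limit of smooth embeddings \cite{haefliger}.
\end{itemize}

\begin{theorem}\label{thm:embed}
Let $n<m$ and $2^e\le2n-m$, and let $t\ge0$ be an integer with $72t+76\le\|n\|_e$. Put $q=2n+1-t$. Then every continuous map $S^n\to\R^m\subset\R^q$ is a uniform limit of smooth embeddings $S^n\to\R^q$.
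\end{theorem}

\begin{proof}
Put $d=2n-m$ and $k=d-t+1$, so that $q=m+k$. The hypotheses give $n>152$ and $t\le d/144$. Hence $2q\ge3(n+1)$ and $2n\le 2q-3$.

The sphere immerses in $\R^m$ and $m>n$. By Hirsch's theorem \cite{hirsch} and transversality, it is therefore enough to treat a self-transverse immersion $g:S^n\to\R^m$. The map $\Gamma(a,b)=g(a)-g(b)$ then has $0$ as a regular value away from the diagonal. Its off-diagonal zero set $\widetilde D$ is a closed $d$-manifold, on which $\tau$ acts freely by exchanging $a$ and $b$.

This manifold lies in $\R^{n+1}\times\R^{n+1}=(n+1)(1+\lambda)$ with equivariant normal bundle $(1+\lambda)+m\lambda$. So the stable tangent bundle of $D=\widetilde D/\tau$ is $n-(n-d)\lambda$. By Atiyah duality \cite{atiyah}, the dual of $D^{-j\lambda}$ is $\Sigma^{-n}D^{(n-d+j)\lambda}$ for every $j$. The stable cohomotopy Euler class of $k\lambda$ is the composite $D^{-k\lambda}\to D_+\to\Sph$. Under this duality it corresponds to $a_\lambda^k\beta_0$, where $\beta_0\in\pi_nD^{(n-d)\lambda}$ is dual to $1$. By Theorem \ref{thm:euler}, it is zero.

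For small $\varepsilon>0$, choose an equivariant tubular neighbourhood $U=\widetilde D\times\{\eta\in\R^m:|\eta|\le\varepsilon\}$ in $S^n\times S^n$, disjoint from the diagonal, on which $\Gamma=\eta$. On $\partial U/\tau$, the map $(\Gamma,0)$ is a nowhere zero section of $q\lambda=m\lambda\oplus k\lambda$. The suspension isomorphism identifies its relative Euler class with the Euler class of $k\lambda$ over $D$, which vanishes. Since $\dim U=2n$, (E1) extends $(\Gamma,0)|_{\partial U}$ to an odd map from $U$ to the sphere of radius $\varepsilon$ in $\R^q$.

Extend this map by $(\Gamma,0)$ outside $U$. We obtain an odd map $\Gamma':S^n\times S^n\to\R^q$ that vanishes exactly on the diagonal and is within $2\varepsilon$ of $(\Gamma,0)$. Then
\[
(a,b)\longmapsto\tfrac12\bigl(g(a)+g(b)+\Gamma'(a,b),\ g(a)+g(b)-\Gamma'(a,b)\bigr)
\]
is isovariant and tends to $g\times g$ as $\varepsilon\to0$. Now (E2) and (E3) complete the proof.
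\end{proof}

\section{Minimum width of DNNs}\label{sec:dnn}

Hanin and Sellke \cite{hanin} proved that $n+1\le w_\sigma(n,m)\le n+m$ for ReLU. Kidger and Lyons \cite{kidger} obtained the upper bound $n+m+1$ for admissible activation functions. In the other direction, Cai \cite{cai} showed that $w_\sigma(n,m)\ge\max\{n,m\}$ for every $\sigma$. Kim, Min and Park \cite{kim} raised this to $m+1$ for monotone $\sigma$ and $n<m\le2n$. The link with Question \ref{q:w}, and with it the upper bound $2n+1$, is due to Hwang \cite{hwang}. He extends an embedding of the cube to a diffeomorphism, and approximates the diffeomorphism by a network. That a single Leaky-ReLU slope suffices is shown in \cite{yang}. We use these results in the following form.

\begin{theorem}[Hwang]\label{thm:hwang}
For every admissible $\sigma$ we have $w_\sigma(n,m)\le w(n,m)+\alpha(\sigma)$, with equality for Leaky-ReLU. If $m\le2n$, then $w(n,m)\le2n+1$.
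\end{theorem}

Combining this with Theorem \ref{thm:embed} gives our main result.

\begin{theorem}\label{thm:main}
Let $n,m\ge1$ and $e\ge0$ satisfy $2^e\le\min\{n-1,\,2n-m\}$. Then \eqref{eq:main} holds, and for every admissible activation function $\sigma$,
\[
w_\sigma(n,m)\le2n+4+\alpha(\sigma)-\frac{\|n\|_e}{72}.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:hwang} it suffices to prove \eqref{eq:main}, and we may assume $\|n\|_e\ge76$. Adding zero coordinates to a map shows that $w(n,m)\le w(n,n+1)$ for $m\le n$. So we may also assume $m>n$. Put $t=\lfloor(\|n\|_e-76)/72\rfloor$.

Regard $[0,1]^n$ as a subset of $S^n$, and extend a given continuous map $[0,1]^n\to\R^m$ to $S^n$. Theorem \ref{thm:embed} approximates the extension by smooth embeddings in $\R^{2n+1-t}$. Restricting them to the cube gives
\[
w(n,m)\le2n+1-t\le2n+1-\frac{\|n\|_e-147}{72}\le2n+4-\frac{\|n\|_e}{72}.\qedhere
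\]
\end{proof}

The theorem gives no saving when $n$ is very close to a multiple of the largest allowed power of two. Such dimensions are rare, as the next result shows.

\begin{theorem}\label{thm:density}
Let $\sigma$ be admissible.
\begin{enumerate}
\item For every $\varepsilon>0$ there is $c>0$ such that, for all large $T$, at least a proportion $1-\varepsilon$ of the pairs with $n\le T$ and $n\le m\le2n$ satisfy $w_\sigma(n,m)\le(2-c)n$.
\item There is $c>0$ such that, for all large $T$, at least a proportion $c$ of the pairs with $m\le n\le T$ satisfy $w_\sigma(n,m)\le(1-c)(n+m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), fix a small $\eta>0$ and choose $e$ with $\eta T/4<2^e\le\eta T/2$. Discard the pairs with $2n-m<\eta T$ or $\|n\|_e<\eta2^e$. For large $T$ they form a proportion $O(\eta)$ of all pairs. The remaining pairs have $n\ge2n-m\ge\eta T$, so Theorem \ref{thm:main} applies. It gives $w_\sigma(n,m)\le2n+6-\eta^2T/288$.

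For (2), choose $e$ with $T/8<2^e\le T/4$. Consider the pairs with
\[
T/2\le n\le T,\qquad\|n\|_e\ge2^e/4,\qquad n-T/5000\le m\le n .
\]
Their proportion is bounded below independently of $T$. They satisfy $w_\sigma(n,m)\le2n+6-T/2304$, which is at most $n+m-T/5000$ for large $T$.
\end{proof}

We close with two examples. The first provides pairs of the kind sought in \cite{chu}. The second shows that the order of the saving is optimal over a whole range of output dimensions.

\begin{example}
Let $n=m=3\cdot2^i$ and $e=i+1$. Then $\|n\|_e=n/3$, so
\[
w_\sigma(n,n)\le\Bigl(2-\frac1{216}\Bigr)n+6
\]
for every admissible $\sigma$. In particular, $\liminf_{n\to\infty}w_\sigma(n,n)/n<2$. For $n=3072$, the dimension of a $32\times32$ colour image, the proof of Theorem \ref{thm:main} allows $t=13$. Thus ReLU networks of width $6133$ are universal for maps $[0,1]^{3072}\to\R^{3072}$, whereas $n+m=6144$.
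\end{example}

\begin{example}
Let $n=(4^i-1)/3$ with $i\ge2$, so that the binary digits of $n$ alternate. If $2^e\le n$, then $3n\equiv-1\pmod{2^e}$, and hence $\|n\|_e\ge(2^e-1)/3$. For $n<m<2n$, take the largest $e$ with $2^e\le2n-m$. Then $\|n\|_e\ge(2n-m-1)/6$. Together with the lower bound $w_\sigma(n,m)\ge m$, Theorem \ref{thm:main} gives
\[
\frac{2n-m}{432}-7\ \le\ 2n-w_\sigma(n,m)\ \le\ 2n-m .
\]
\end{example}

\begin{thebibliography}{99}

\bibitem{adams}
Adams, J.~F.: A periodicity theorem in homological algebra. Proc. Cambridge Philos. Soc. \textbf{62}, 365--377 (1966)

\bibitem{akhmetev}
Akhmet'ev, P.~M.: Embedding of compacta, stable homotopy groups of spheres, and singularity theory. Russian Math. Surveys \textbf{55}, 405--462 (2000)

\bibitem{ammn}
Antieau, B., Mathew, A., Morrow, M., Nikolaus, T.: On the Beilinson fiber square. Duke Math. J. \textbf{171}, 3707--3806 (2022)

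\bibitem{atiyah}
Atiyah, M.~F.: Thom complexes. Proc. London Math. Soc. (3) \textbf{11}, 291--310 (1961)

\bibitem{brownpeterson}
Brown, E.~H., Peterson, F.~P.: Relations among characteristic classes I. Topology \textbf{3}, suppl.~1, 39--52 (1964)

\bibitem{cai}
Cai, Y.: Achieve the minimum width of neural networks for universal approximation. In: International Conference on Learning Representations (2023)

\bibitem{chu}
Chu, B., Weinkove, B.: The minimal width of neural networks and immersions of real projective space. arXiv preprint arXiv:2610.20229 (2026)

\bibitem{crabbjames}
Crabb, M., James, I.: Fibrewise Homotopy Theory. Springer, London (1998)

\bibitem{gikr}
Gheorghe, B., Isaksen, D.~C., Krause, A., Ricka, N.: $\mathbb C$-motivic modular forms. J. Eur. Math. Soc. \textbf{24}, 3597--3628 (2022)

\bibitem{haefliger}
Haefliger, A.: Plongements diff\'erentiables de vari\'et\'es dans vari\'et\'es. Comment. Math. Helv. \textbf{36}, 47--82 (1961)

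\bibitem{hahnwilson}
Hahn, J., Wilson, D.: Real topological Hochschild homology and the Segal conjecture. Adv. Math. \textbf{387}, 107839 (2021)

\bibitem{hanin}
Hanin, B., Sellke, M.: Approximating continuous functions by ReLU nets of minimal width. arXiv preprint arXiv:1710.11278 (2017)

\bibitem{hirsch}
Hirsch, M.~W.: Immersions of manifolds. Trans. Amer. Math. Soc. \textbf{93}, 242--276 (1959)

\bibitem{hwang}
Hwang, G.: Minimum width for deep, narrow MLP: A diffeomorphism approach. In: Advances in Neural Information Processing Systems, 38 (2025); arXiv:2308.15873

\bibitem{kidger}
Kidger, P., Lyons, T.: Universal approximation with deep narrow networks. In: Conference on Learning Theory, 2306--2327 (2020)

\bibitem{kim}
Kim, N., Min, C., Park, S.: Minimum width for universal approximation using ReLU networks on compact domain. In: International Conference on Learning Representations (2024)

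\bibitem{krause}
Krause, A., Nikolaus, T.: B\"okstedt periodicity and quotients of DVRs. Compos. Math. \textbf{158}, 1683--1712 (2022)

\bibitem{lurie}
Lurie, J.: Higher Algebra. Book manuscript (2017)

\bibitem{melikhov}
Melikhov, S.~A.: On maps with unstable singularities. Topology Appl. \textbf{120}, 105--156 (2002); arXiv:math/0101047

\bibitem{ns}
Nikolaus, T., Scholze, P.: On topological cyclic homology. Acta Math. \textbf{221}, 203--409 (2018)

\bibitem{repovs}
Repov\v{s}, D., Skopenkov, A.~B.: A deleted product criterion for approximability of maps by embeddings. Topology Appl. \textbf{87}, 1--19 (1998)

\bibitem{yang}
Yang, X.-S., Zhou, Q., Zhou, X.: Minimum width of deep narrow networks for universal approximation. arXiv preprint arXiv:2511.06837 (2025)

\bibitem{relocation}
Yang, X.-S., Zhou, X., Zhou, Q.: Relocation of compact sets in $\R^n$ by diffeomorphisms and linear separability of datasets in $\R^n$. arXiv preprint arXiv:2604.21393 (2026)

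\end{thebibliography}
\end{document}
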